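# Simulation of Coalescence with Sorted Particles: The Variance of Stratified Sampling and the Optimal Order 8/5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much can be gained by the choice of the sample points in the sorted particle algorithm for Smoluchowski's discrete coagulation equation. The kernel has at most linear growth, the initial distribution has moments of all orders, and the time interval is fixed. For stratified Latin hypercube points drawn afresh at each step, we find the asymptotic variance jointly in the number $N$ of particles and in the time step, when the latter is at most a negative power of $N$. For every nonstationary solution, the mean square error cannot decay faster than $1/N$ as the time step tends to zero. Other unbiased points drawn afresh at each step reach $N^{-4/3+\varepsilon}$, and no such points improve on $N^{-4/3}$ in the worst case. We then place the points on a moving grid and obtain a mean square error $O(N^{-8/5+\varepsilon})$, time discretization included, at cost $O(N^{1+\varepsilon})$. The exponent $8/5$ is optimal in the worst case, over all time steps and all deterministic or random points chosen without knowledge of the initial distribution.

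## 1 INTRODUCTION

The sizes of drops, soot particles and colloidal aggregates change through binary mergers. In the model of von Smoluchowski (1916), the concentration $c(i,t)$ of clusters of mass $i\ge1$ satisfies
$$\frac{\partial c}{\partial t}(i,t)=\frac12\sum_{j<i}K(i-j,j)c(i-j,t)c(j,t)-\sum_{j\ge1}K(i,j)c(i,t)c(j,t).\tag{1}$$
The Monte Carlo (MC) schemes of Babovsky (1999) and Eibeck and Wagner (2001) represent the mass distribution by $N$ particles. With independent random numbers, particle approximations of (1) fluctuate on the scale $N^{-1/2}$: see Deaconu, Fournier, and Tanré (2003), Kolokoltsov (2010) and Cepeda and Fournier (2011).

Lécot and Wagner (2004) proposed to sort the particles at each time step and to drive them by evenly spread points of $I^3$, where $I:=[0,1)$. The three coordinates of a point select a particle, select its partner, and decide whether they merge. Convergence of this quasi-Monte Carlo (QMC) scheme is proved there and, with fragmentation, by Lécot et al. (2019). Its advantage over MC was shown by experiment.

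El Haddad et al. (2012) ran the same algorithm with random points that are both stratified in cubes and a Latin hypercube sample. Such points are now called *Sudoku samples*. They measured variances decaying like $N^{-\beta}$ with $1.14\le\beta\le1.28$, and left the analysis of this variance as an open problem.

Variances below the MC order are known for related sorted methods. L'Ecuyer, Lécot, and Tuffin (2008) and El Haddad et al. (2020) obtained $O(N^{-3/2})$ for certain scalar Markov chains. Gerber and Chopin (2015) obtained $o(N^{-1})$ for particle filters, and Du et al. (2026) obtained $O(N^{-4/3})$ for scalar Metropolis–Hastings chains. These rates concern discrete-time models. To approximate (1), the time step $h$ must tend to zero, and each step then contains few mergers to stratify. We know of no earlier bound for the coagulation algorithm that beats MC, and of no lower bound.

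We solve the problem left by El Haddad et al. (2012), and then find the best order that any points can give. Table 1 summarizes the results. The upper bounds hold for all kernels with $K(i,j)\le\kappa(i+j)$ and all initial distributions with moments of every order, up to a factor $N^\varepsilon$ in the last two rows. The first lower bound holds for every nonstationary solution as $h\to0$. The other two are worst-case bounds, proved for one bounded kernel.

**Table 1:** Best order of the mean square error with respect to the solution of (1).

| Points | Order | Result |
|---|---|---|
| Sudoku samples, independent between steps | $N^{-1}$ | Theorem 1, Corollary 1 |
| Any unbiased samples, independent between steps | $N^{-4/3}$ | Theorem 2 |
| Any points not depending on the initial distribution | $N^{-8/5}$ | Theorems 3 and 4 |

The last lower bound adapts a method from the theory of irregularities of distribution: the Cassels–Montgomery inequality (Montgomery 1994) is averaged over thin rectangles of varying direction. This method, and the use of anisotropic lattices for matching upper bounds, appear in Brandolini and Travaglini (2022) and Beretti (2024). Bilyk and Mastrianni (2022) proved the related lower bound $N^{1/5}$ for the discrepancy of rectangles with restricted rotations. In our problem the test regions are produced by the simulation and depend on the points themselves, and both bounds must deal with this feedback.

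In Section 2 we study the number of Sudoku points in a box. In Section 3 we analyze the simulation with independent steps. We construct the moving grid in Section 4 and prove its optimality in Section 5.

## 2 STRATIFIED SAMPLING OF BOXES

We write $\lambda_s$ for Lebesgue measure, $|J|$ for the length of an interval and $\{u\}$ for the fractional part of $u$. Let $N=n^3$ with $n\ge2$. Take uniform random bijections $\sigma_1,\sigma_2,\sigma_3:\{1,\dots,n\}^2\to\{1,\dots,n^2\}$ and uniform variables $u^r_\ell$ on $I$, all independent. The Sudoku sample $V$ of El Haddad et al. (2012) consists of the points $V_\ell$, $\ell\in\{1,\dots,n\}^3$, with
$$V_{\ell,1}=\frac{\ell_1-1}{n}+\frac{\sigma_1(\ell_2,\ell_3)-1+u^1_\ell}{n^3}.$$
The other coordinates are defined in the same way with $\sigma_2(\ell_1,\ell_3)$ and $\sigma_3(\ell_1,\ell_2)$. Each $V_\ell$ is uniform on its cube of side $1/n$.

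**Lemma 1** *Let $B=J\times J'\times[0,a)\subset I^3$, where $J,J'$ are intervals, and let $S:=\#(V\cap B)$. Then $ES=N\lambda_3(B)$ and $|S-ES|\le6n^2$ almost surely. For $0<\gamma\le1$,*
$$\operatorname{Var}S\le C(|J||J'|)^\gamma\min\big(Na,\;n^2(1+an^\gamma)\big).$$

*Proof.* Put $\pi_\ell:=\Pr(V_\ell\in B)$. Along each axis, call a grid interval *cut* if the corresponding side of $B$ covers a fraction of it strictly between 0 and 1. Each axis has at most two cut intervals. Hence $\partial:=\{\ell:0<\pi_\ell<1\}$ has at most $6n^2$ elements. The other points contribute constants to $S$. Let $m:=\sum_{\ell\in\partial}\pi_\ell$.

For $\ell\ne\ell'$, the probability that both points lie in $B$ is a product of three factors, one for each coordinate. Consider the first. If $(\ell_2,\ell_3)\ne(\ell_2',\ell_3')$, the two values of $\sigma_1$ form a uniform pair of distinct integers. The factor is then at most $n^2/(n^2-1)$ times the product of the marginal probabilities. If $(\ell_2,\ell_3)=(\ell_2',\ell_3')$, it equals this product unless both $\ell_1$ and $\ell_1'$ are cut.

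So each $\ell$ has at most three exceptional partners, for which the covariance is at most $\pi_\ell$. All other covariances are at most $Cn^{-2}\pi_\ell\pi_{\ell'}$. Therefore $\operatorname{Var}S\le4m+Cm^2/n^2\le Cm$.

Finally $m\le Na|J||J'|$, and summing over the cut intervals gives
$$m\le n^2|J||J'|+n^2a\big(\min(2,n|J|)\,|J'|+|J|\min(2,n|J'|)\big).$$
We conclude with $\min(2,u)\le2u^\gamma$. ∎

For low boxes, the top faces determine the variance. Let $e_\theta(w):=1_{\{w<\theta\}}-\theta$ for $w\in I$. Let $\|\cdot\|$ be the $L^2$ norm, and let $\Pi$ average a function over each of the $n^2$ equal subintervals of $I$.

**Lemma 2** *Let $A_1,\dots,A_m$ be disjoint rectangles in $I^2$, let $0\le a_k\le\alpha\le1$ and let $|\psi_k|\le1$. Put $S_k:=\#\big(V\cap(A_k\times[0,a_k))\big)$ and $\eta_k:=\psi_ke_{\{na_k\}}$. Then*
$$\frac1{n^2}\operatorname{Var}\sum_k\psi_kS_k=\sum_k\lambda_2(A_k)\|\eta_k\|^2-\Big\|\Pi\sum_k\lambda_2(A_k)\eta_k\Big\|^2+O\Big(\min(1,n\alpha)\sqrt{\alpha+1/n}\Big),$$
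*with a constant depending only on $m$.*

*Proof.* Put $\beta:=\min(1,n\alpha)$, so that $\|\eta_k\|^2\le\beta$. Suppose first that each $A_k$ is a union of grid squares. The column above a square $c\subset A_k$ contributes $\lfloor na_k\rfloor+1_{\{W_c<\{na_k\}\}}$ points to $S_k$. Here $W_c=(\sigma_3(c)-1+u_c)/n^2$, with independent uniform variables $u_c$.

Write $\eta_c:=\eta_k$. Since these functions have mean zero,
$$\operatorname{Cov}\big(\eta_c(W_c),\eta_{c'}(W_{c'})\big)=-\frac{\langle\Pi\eta_c,\Pi\eta_{c'}\rangle}{n^2-1}\qquad(c\ne c').$$
Summing over $c$ and $c'$ gives the formula, with error $O(\beta/n^2)$.

In general, replace $A_k$ by the union of the grid squares that it contains. This changes the main term by $O(\beta/n)$. It removes at most four rectangles of area at most $2/n$, and by Lemma 1 the count above each has variance $O(n^2\alpha)$. The remaining sum has variance $O(n^2\beta)$. Since $\alpha/\beta=\max(\alpha,1/n)$, the Cauchy–Schwarz inequality completes the proof. ∎

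## 3 SIMULATION OF COAGULATION WITH INDEPENDENT STEPS

We normalize the total mass to 1 and, by rescaling $K$, take the time interval to be $[0,1]$. For a sequence $\mu$, put $|\mu|_r:=\sum_ii^r|\mu(i)|$ and $|\mu|:=|\mu|_0$. Let $\tilde K(i,j):=K(i,j)/j$. The mass distribution $f(i,t):=ic(i,t)$ satisfies
$$f'=Q(f,f),\qquad Q(\mu,\nu):=\sum_{i,j}\tilde K(i,j)\mu(i)\nu(j)(\delta_{i+j}-\delta_i).$$
We make the following assumption throughout.

**(H)** $K$ is symmetric, $0\le K(i,j)\le\kappa(i+j)$, and the probability vector $f_0=f(0)$ satisfies $|f_0|_r<\infty$ for every $r$.

Under (H) there is a unique mass-conserving solution, and all its moments are bounded on $[0,1]$ (Ball and Carr 1990; Norris 1999). The moment bounds come from the second of the following inequalities, which hold for $r\ge1$:
$$|Q(\mu,\nu)|\le4\kappa|\mu|_1|\nu|,\qquad \tilde K(i,j)\big((i+j)^r-i^r\big)\le\kappa r2^{r-1}(i^r+j^r).\tag{2}$$
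The first uses $\tilde K(i,j)\le2\kappa i$. More generally $|Q(\mu,\nu)|_r\le C|\mu|_{r+1}|\nu|_r$, so $f$ is smooth in $t$ for each of these norms. Constants in upper bounds may depend on $\kappa$, on moments of $f_0$, and on fixed exponents and test functions. They never depend on $N$ or $h$.

**The algorithm.** A *design* consists of a time step $h=1/P$ and of deterministic or random sets $V^0,\dots,V^{P-1}\subset I^3$. Each set has at most one point in each slab $[(k-1)/N,k/N)\times I^2$. Put $t_p:=ph$.

We start with $\lfloor Nf_0(i)\rfloor$ particles of each size $i\ge2$ and give size 1 to the rest of the $N$ particles. Their empirical distribution $f^0$ satisfies $|f^0|_r\le|f_0|_r$ and $|f^0-f_0|\le CN^{-1+\varepsilon}$ for each $\varepsilon>0$.

At step $p$ the particles are sorted. Those of size $i$ then occupy an interval $J^p_i\subset I$ of length $f^p(i)$, and these intervals follow each other in increasing order of $i$. Each point of $V^p$ in the box
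$$B^p_{ij}:=J^p_i\times J^p_j\times[0,h\tilde K_h(i,j)),\qquad \tilde K_h:=\min(\tilde K,1/h),$$
turns one particle of size $i$ into a particle of size $i+j$. Thus
$$f^{p+1}=f^p+\frac1N\sum_{i,j}S^p_{ij}(\delta_{i+j}-\delta_i),\qquad S^p_{ij}:=\#(V^p\cap B^p_{ij}).$$
This is the algorithm of Lécot and Wagner (2004) and El Haddad et al. (2012). Its mean square error is
$$\mathcal E:=E\max_{0\le p\le P}|f^p-f(t_p)|^2.$$

**Lemma 3** *Let $\hat Q$ be defined like $Q$, with rates $0\le\hat K\le\tilde K_h$. Let $x^p,y^p$ be probability vectors with $|y^p|_1\le C_0$, and suppose that*
$$x^{p+1}-y^{p+1}=x^p-y^p+h\hat Q(x^p,x^p)-h\hat Q(y^p,y^p)+Z^{p+1}-Z^p+\rho^p,\qquad Z^0=0.$$
*Then, for $q\le P$ and with $C$ depending only on $\kappa$ and $C_0$,*
$$\max_{p\le q}|x^p-y^p|\le C\Big(|x^0-y^0|+\max_{p\le q}|Z^p|_1+\sum_{p<q}|\rho^p|\Big).$$
*The same holds if $\delta_{i+j}$ is replaced by $\delta_{\min(i+j,L+1)}$ in $\hat Q$, for any $L$.*

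*Proof.* With $e^p:=x^p-y^p-Z^p$, we have
$$e^{p+1}=\big[e^p+h\hat Q(e^p,x^p)\big]+h\hat Q(Z^p,x^p)+h\hat Q(y^p,e^p+Z^p)+\rho^p.$$
Since $h\hat K\le1$, the bracket is the image of $e^p$ under a stochastic matrix, so its norm is at most $|e^p|$. Apply (2) to the next two terms, and then Gronwall's inequality. ∎

Let $Q_h$ have rates $\tilde K_h$. Define the Euler approximation by $g^0:=f^0$ and $g^{p+1}:=g^p+hQ_h(g^p,g^p)$. As $\tilde K-\tilde K_h\le h\tilde K^2$, the exact solution satisfies this recursion up to $O(h^2)$. Lemma 3 gives
$$\max_p|g^p-f(t_p)|\le C(h+N^{-1+\varepsilon}).\tag{3}$$

We call a design *renewed* if the $V^p$ are independent and $E\#(V^p\cap B)=N\lambda_3(B)$ for every box $B$. For such a design, (2) and Gronwall's inequality give $E|f^p|_r+|g^p|_r\le C$ for every $r$. Since $f^p(i)f^p(j)\le f^p(\max(i,j))$, Jensen's inequality yields
$$E\big(f^p(i)f^p(j)\big)^\gamma\le C(ij)^{-r}\qquad\text{for all }\gamma,r>0.\tag{4}$$
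The sums $Z^q_{ij}:=\sum_{p<q}\big(S^p_{ij}/N-\lambda_3(B^p_{ij})\big)$ are martingales. By Lemma 3,
$$\max_p|f^p-g^p|\le C\sum_{i,j}(i+j)\max_p|Z^p_{ij}|.\tag{5}$$

**The variance of the Sudoku scheme.** As in the fluctuation theory of MC schemes (Kolokoltsov 2010), the noise is propagated by a linearized equation. Put
$$A[\mu]\varphi(i):=\sum_j\mu(j)\Big(\tilde K(i,j)\big(\varphi(i+j)-\varphi(i)\big)+\tilde K(j,i)\big(\varphi(i+j)-\varphi(j)\big)\Big).$$
Given a test function with $|\varphi(i)|\le Ci^r$, where $r\ge1$, let $\varphi_t$ satisfy
$$\partial_t\varphi_t=-A[f(t)]\varphi_t,\qquad\varphi_1=\varphi,\qquad|\varphi_t(i)|\le Ci^r.$$
Such a solution exists. By (2), the first part of $A[f(t)]$ generates a nonexplosive jump process whose transition operators are bounded for the norm $\sup_i|\varphi(i)|/i^r$. The second part is a bounded operator for this norm, so the Duhamel series converges.

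Let $X,Y$ be independent with law $f(t)$, and define
$$\psi_t(i,j):=\varphi_t(i+j)-\varphi_t(i),\qquad \eta_t:=\psi_t(X,Y)\,e_{\{nh\tilde K(X,Y)\}},\qquad G_t:=E\|\eta_t\|^2-\|\Pi E\eta_t\|^2.$$

**Theorem 1** *Assume (H), and let the $V^p$ be independent Sudoku samples of size $N=n^3$.*

*(a) For every $\varepsilon>0$,*
$$E\max_p|f^p-g^p|^2\le C\min\big(N^{-1},\,N^{-4/3}(h^{-1}+N^\varepsilon)\big).$$

*(b) Let $N\to\infty$ with $h\le N^{-\delta}$ for a fixed $\delta>0$, and put $v:=\min(N^{-1},N^{-4/3}/h)$. For every $\varphi$ of polynomial growth,*
$$\operatorname{Var}\langle f^P,\varphi\rangle=\frac{1}{N^{4/3}h}\int_0^1G_t\,dt+o(v).$$

*Proof.* (a) Apply Lemma 1 conditionally on the past, with $a\le2\kappa ih$. By (4) and Doob's inequality, for every $s$,
$$E\max_p|Z^p_{ij}|^2\le C(ij)^{-s}\,\frac{\min\big(Nh,\,n^2(1+hn^\gamma)\big)}{N^2h}.$$
Insert this in (5) and use Minkowski's inequality.

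(b) Put $d^p:=f^p-g^p$ and $\beta:=\min(1,nh)$, so that $v=n^2\beta/(N^2h)$. Choose $\gamma$ with $hn^\gamma\le1$. Then $E|d^p|^2\le Cv$.

By Lemma 1, the increments of $Z_{ij}$ are bounded by $6/n$. Their conditional variances are at most $Ci(f^p(i)f^p(j))^\gamma hv$. Rosenthal's inequality (Hall and Heyde 1980) bounds the fourth moment of the maximum of a martingale by a constant times the sum of two terms: the second moment of its predictable variation, and the sum of the fourth moments of its increments. Hence
$$E\max_p|Z^p_{ij}|^4\le C(ij)^{-s}(v^2+v/n^2),$$
and (5) gives $E|d^p|^4\le Cv/n^2$.

For weighted norms, use $|d^p|_s\le L^s|d^p|+L^{-k}(|f^p|_{s+k}+|g^p|_{s+k})$, with $L$ a small power of $N$ and $k$ large. By Jensen's inequality $|f^p|_{s+k}^4\le|f^p|_{4(s+k)}$. We obtain, for all $s,\varepsilon>0$,
$$E|d^p|_s^2\le CN^\varepsilon v,\qquad E|d^p|_s^4\le CN^\varepsilon v/n^2.\tag{6}$$

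Let $A_h$ be $A$ with $\tilde K_h$ in place of $\tilde K$. Since $Q_h$ is bilinear, summing the increments of $\langle d^p,\varphi_{t_p}\rangle$ gives
$$\langle d^P,\varphi\rangle=\sum_{i,j}\sum_{p<P}\psi_{t_{p+1}}(i,j)\big(Z^{p+1}_{ij}-Z^p_{ij}\big)+h\sum_{p<P}\langle d^p,\zeta_p\rangle,\tag{7}$$
where $\zeta_p:=h^{-1}(\varphi_{t_{p+1}}-\varphi_{t_p})+A_h[g^p+d^p/2]\varphi_{t_{p+1}}$. The backward equation and the bound $\tilde K-\tilde K_h\le h\tilde K^2$ give
$$|\zeta_p(i)|\le Ci^{r+2}\big(h+|g^p-f(t_p)|_{r+1}+|d^p|_{r+1}\big).$$
By (3) and the Cauchy–Schwarz inequality, the first two terms in the parentheses are bounded by a negative power of $N$. So, by (6), the last sum in (7) is $o(\sqrt v)$ in $L^2$.

The first sum in (7) is a martingale, of size $O(\sqrt v)$ in $L^2$. Now fix $L$. By Lemma 1 and (4), the terms with $\max(i,j)>L$ have total $L^2$ norm at most $C\sqrt v/L$.

For the terms with $i,j\le L$, Lemma 2 applies with $\alpha=2\kappa Lh$ and gives the conditional variance of each increment up to $o(n^2\beta/N^2)$. Its main term is Lipschitz in the values of $f^p$ and $\psi_{t_{p+1}}$, with constant $C_Ln^2\beta/N^2$. We may therefore replace them by $f(t)$ and $\psi_t$, for $t\in[t_p,t_{p+1}]$. Summing over $p$ gives the stated formula with $\eta_t$ multiplied by $1_{\{X,Y\le L\}}$. This truncation changes $G_t$ by $O(\beta/L)$, because $\|\eta_t\|^2\le C\beta X\psi_t(X,Y)^2$. Let $N\to\infty$ and then $L\to\infty$. ∎

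The formula simplifies when $nh\to0$. For $z>0$ put $H_t(z):=E[\psi_t1_{\{\tilde K>z\}}]$, where $\psi_t$ and $\tilde K$ are evaluated at $(X,Y)$. Let $\Pi_\lambda$ average functions in $L^2(0,\infty)$ over the intervals $[k/\lambda,(k+1)/\lambda)$. We set $\Pi_0:=0$ and $\Pi_\infty:=\mathrm{Id}$.

**Corollary 1** *Consider the scheme of Theorem 1.*

*(a) If $nh\to0$ and $Nh\to\lambda\in[0,\infty]$, then*
$$N\operatorname{Var}\langle f^P,\varphi\rangle\to\Sigma_\lambda:=\int_0^1\Big(E[\tilde K\psi_t^2]-\|\Pi_\lambda H_t\|^2\Big)dt.$$

*(b) We have $\mathcal E\le C(N^{-1}+h^2)$. If $Q(f_0,f_0)\ne0$, then $\liminf N\mathcal E>0$ for every sequence of time steps tending to zero.*

*Proof.* (a) Here $v=1/N$ for large $N$. By the truncation estimate above, it suffices to consider bounded $X,Y$. Then $\{nh\tilde K\}=nh\tilde K$ for large $N$, and the change of variable $w=nhz$ gives
$$G_t/(nh)=E[\tilde K\psi_t^2]-\|\Pi_{Nh}H_t\|^2+O(nh).$$
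The claim follows by dominated convergence, since $\Pi_{Nh}\to\Pi_\lambda$ strongly.

(b) The upper bound follows from Theorem 1(a) and (3). For the lower bound, we pass to subsequences and consider two cases.

Suppose first that $h\le N^{-2/5}$ and $Nh\to\lambda$. Choose $i,j$ with $f_0(i)f_0(j)K(i,j)>0$, and take $\varphi=1_{\{i\}}$. Then
$$\liminf N\mathcal E\ge\Sigma_\lambda\ge\Sigma_\infty=\int_0^1\!\int_0^\infty\operatorname{Var}\big(\psi_t1_{\{\tilde K>z\}}\big)\,dz\,dt.$$
Each size has a bounded loss rate, so $f(t)$ is positive at $i$, $j$ and $i+j$ for $t>0$. Also $\psi_1(i,j)=-1$ and $\psi_1(i+j,j)=0$. The integrand is thus positive for $t$ near 1 and $z<\tilde K(i,j)$.

Suppose next that $h>N^{-2/5}$. By Theorem 1(a), it suffices to exclude $\max_p|g^p-f(t_p)|=o(h)$ along a subsequence. For fixed $k$, the map $\mu\mapsto Q(\mu,\mu)(k)$ is Lipschitz on probability vectors, and equals $Q_h(\mu,\mu)(k)$ for small $h$. So we would have, uniformly in $q$,
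$$h\sum_{p<q}f'(k,t_p)-\int_0^{t_q}f'(k,t)\,dt=o(h).$$
The left side is $\frac h2\big(f'(k,0)-f'(k,t_q)\big)+O(h^2)$. Hence $f(t)=f_0+tw$ for some sequence $w$.

Put $r_k(t):=\sum_j\tilde K(k,j)f(j,t)$, which is affine in $t$. Let $k$ be the smallest size for which $f(k,t)r_k(t)$ is not identically zero. No mass enters this size, so $w(k)=-(f_0(k)+tw(k))r_k(t)$ and $w(k)\ne0$. The right side is a nonconstant polynomial, which is a contradiction. ∎

**Comparison with the published experiment.** Take $K=1$, $f_0=\delta_1$ and $\varphi(i)=i$, which gives the second moment $C_2(1)$ of $c$. Then $\varphi_t(i)=i+2(1-t)$ and $\psi_t(i,j)=j$. The solution is $f(j,t)=j(1-q)^2q^{j-1}$ with $q=t/(2+t)$. We have $E[\tilde K\psi_t^2]=1+t$ and $\|H_t\|^2=E\min(X,Y)$, and we find
$$\Sigma_\lambda=\frac32-\lambda\quad(0\le\lambda\le1),\qquad\Sigma_\infty=\frac{33}{64}-\frac{\log2}{4}\approx0.342.$$
El Haddad et al. (2012) used $h=1/4000$ and $n=4,8,\dots,32$, so that $nh\le0.008$. Table 2 gives numerical values of $\Sigma_{Nh}$ for these parameters.

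**Table 2:** Values of $N\operatorname{Var}C_2(1)$ predicted by Corollary 1 for $h=1/4000$.

| $n$ | 4 | 8 | 12 | 16 | 20 | 24 | 28 | 32 |
|---|---|---|---|---|---|---|---|---|
| $\Sigma_{Nh}$ | 1.48 | 1.37 | 1.07 | 0.51 | 0.36 | 0.40 | 0.38 | 0.36 |

A log-log regression of the predicted variances gives the order 1.28, which is the value they report for this case. The measured order thus reflects a transition between two $1/N$ laws, whose constants differ by a factor of about 4.4.

**Other renewed designs.** We use two classical bounds (Niederreiter 1992, Theorems 3.6 and 3.8). For the $N$-point Hammersley set in $I^3$, the number of points in any box differs from $N$ times its volume by $O(\log^2N)$. For the first $M\ge2$ points of the Halton sequence in $I^3$, the corresponding difference is $O(\log^3M)$. Both bounds remain true after a shift modulo 1 and for boxes on the torus, since such a box is a union of at most eight ordinary boxes. Random shifts are due to Cranley and Patterson (1976).

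Our remaining lower bounds use the kernel
$$K_{\rm odd}(i,j):=1_{\{i\text{ and }j\text{ are odd}\}}.$$

**Theorem 2** *(a) Assume (H). Let the $V^p$ be independent uniform shifts of the Hammersley set, with $P=\lceil N^{2/3}\rceil$. Then $\mathcal E\le CN^{-4/3+\varepsilon}$ for every $\varepsilon>0$.*

*(b) Let $K=K_{\rm odd}$ and $f_0=\delta_1$. There are absolute constants $c,N_0>0$ such that every renewed design with $N\ge N_0$ has $\mathcal E\ge cN^{-4/3}$.*

*Proof.* (a) Conditionally on the past, $S^p_{ij}$ is nonnegative, has mean at most $Nf^p(i)f^p(j)$, and lies within $C\log^2N$ of its mean. Its conditional variance is therefore at most $C\log^4N\,\big(Nf^p(i)f^p(j)\big)^\gamma$ for $0<\gamma\le1$. Now (3), (4) and (5) give $\mathcal E\le C(h^2+N^{-2+\varepsilon}/h)$.

(b) Put $\epsilon:=\sqrt{\mathcal E}$. We may assume $\epsilon\le N^{-2/3}$. Write $x_p:=f^p(1)$ and $x(t):=f(1,t)=1/(1+t)$. Then
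$$Z^P_{11}=1-x_P-h\sum_{p<P}x_p^2,\qquad b:=h\sum_{p<P}x(t_p)^2-\int_0^1x(t)^2dt\ge\frac h8.$$
The $L^2$ norm of $Z^P_{11}+b$ is at most $3\epsilon$, and $EZ^P_{11}=0$. Hence $h\le24\epsilon$ and $E(Z^P_{11})^2\le9\epsilon^2$.

An integer-valued random variable with mean $u$ has variance at least $\frac12\operatorname{dist}(u,\mathbb Z)$. Applying this conditionally to each $S^p_{11}$ gives
$$9\epsilon^2\ge\frac1{2N^2h}\Big(\int_0^1\operatorname{dist}\big(Nh\,x(t)^2,\mathbb Z\big)dt-2Nh(h+\epsilon)\Big).$$
The substitution $u=x(t)^2$ shows that the integral is at least $c\min(1,Nh)$. The subtracted term is $O(N^{-1/3})\min(1,Nh)$. So, for large $N$,
$$\epsilon^2\ge c\min(N^{-1},N^{-2}h^{-1})\ge c'N^{-4/3}.\qquad∎$$

## 4 SIMULATION WITH A MOVING GRID

To pass the order $4/3$ we must leave the class of renewed designs. The construction rests on the fact that particles only grow, so the endpoints of the intervals $J^p_i$ only move to the left. We select the particles on a grid of mesh $1/R$ that moves to the right at unit speed.

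Every endpoint then crosses the grid at speed at least 1, and the rounding errors average out to about $R^{-2}$. Between crossings the acceptance regions do not change in the moving frame, so a low-discrepancy sequence makes only a logarithmic counting error. There are about $R$ crossings, and we make their errors add up like a random walk. The total error is about $R^{-2}+\sqrt R/N$, which leads to $R=N^{2/5}$.

Fix $\gamma>0$ and put
$$L:=\lceil N^\gamma\rceil,\quad\Lambda:=L^2,\quad P:=\Lambda N,\quad R:=\lceil N^{2/5}\rceil,\quad M:=\lceil P/R\rceil.$$
Divide the steps into at most $R$ consecutive *windows* of $M$ steps, the last possibly shorter. Each window receives its own independent uniform shift. Let $\xi^p$ be the $p$-th Halton point in $I^3$, translated modulo 1 by the shift of its window. The *moving grid design* has one point at each step:
$$V^p:=\{v^p\},\qquad v^p:=\Big(\Big\{\frac{\lfloor R\xi^p_1\rfloor}R+t_p\Big\},\ \Big\{\frac{\lfloor R\xi^p_2\rfloor}R+t_p\Big\},\ \frac{\xi^p_3}N\Big).$$
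It depends neither on $K$ nor on $f_0$.

**Theorem 3** *For every $\varepsilon>0$ there is $\gamma>0$ such that, under (H), the moving grid design satisfies*
$$\mathcal E\le CN^{-8/5+\varepsilon}.$$
*The time steps require $O(N^{1+\varepsilon})$ arithmetic operations and kernel evaluations in total.*

*Proof.* With the particles stored in a balanced search tree, each of the $L^2N$ steps costs $O(\log N)$. This proves the last statement.

We write $U\lesssim W$, or $U=O^*(W)$, when $|U|\le CL^{C_*}W$ with an absolute exponent $C_*$. In particular $\log N\lesssim1$. We take $\gamma$ so small that the finitely many quantities below that are $O^*(1/R)$ tend to zero. We may assume that $N$ is large, so that $2\kappa L\le\Lambda$.

Merge all sizes above $L$ into one state $L+1$. Let $x^p$ and $y^p$ be the resulting versions of $f^p$ and $f(t_p)$. By the moment bounds, $x^0(L+1)$ and all $y^p(L+1)$ are $O(1/N)$. Put $F^p_i:=\sum_{l\le i}x^p(l)$ for $0\le i\le L+1$. Each $F^p_i$ is nonincreasing in $p$ and drops by at most $1/N$ in one step.

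For $i\le L$, let $k_{ij}:=\tilde K(i,j)$ if $j\le L$, and let $k_{i,L+1}:=2\kappa i$. Let $\chi^p_{ij}$ be the indicator of the event
$$v^p\in[F^p_{i-1},F^p_i)\times[F^p_{j-1},F^p_j)\times[0,hk_{ij}).$$
Then $\chi^p_{ij}=S^p_{ij}$ for $j\le L$, and $\chi^p_{i,L+1}\ge\sum_{j>L}S^p_{ij}$.

We pass to the moving frame. Let $s(u):=\lceil u\rceil-u-\frac12$, a function of period 1 and mean zero, and put
$$a^p_i:=\frac{\lceil R(F^p_i-t_p)\rceil}R=F^p_i-t_p+\frac1{2R}+\frac{s^p_i}R,\qquad s^p_i:=s\big(R(F^p_i-t_p)\big).$$
Then $\chi^p_{ij}=1$ if and only if $\xi^p$ lies in the toroidal box
$$C^p_{ij}:=[a^p_{i-1},a^p_i)\times[a^p_{j-1},a^p_j)\times[0,k_{ij}/\Lambda).$$

Call a window *good* if $x^p(L+1)\le1/R$ at its first step. The first window is good. Since $x^p(L+1)$ is nondecreasing, the good windows make up an initial segment $0\le p<\tau$. For $p\le\tau$ we have $x^p(L+1)\le1/R+M/N\lesssim1/R$. In Steps 1 to 3 we show that, with probability at least $1-N^{-2}$,
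$$\Big|\sum_{p<q}\Big(\frac{\chi^p_{ij}}N-hk_{ij}x^p(i)x^p(j)\Big)\Big|\lesssim R^{-2}\qquad(q\le\tau,\ i\le L,\ j\le L+1).\tag{8}$$

*Step 1: the endpoints move almost linearly.* Let $p\le q\le\min(p+M,\tau)$. Between steps $p$ and $q$, each $a_i$ decreases by at most $M/N+Mh+1/R\lesssim1/R$. So all the boxes $C_{ij}$ of these steps lie between two boxes determined by the state at step $p$. Both have volume $k_{ij}x^p(i)x^p(j)/\Lambda+O^*(1/R)$.

These steps meet at most two windows. The Halton bound therefore gives, for all values of the shifts,
$$\frac1N\sum_{p\le p'<q}\chi^{p'}_{ij}=(t_q-t_p)k_{ij}x^p(i)x^p(j)+O^*(R^{-2}).$$
For $j=L+1$, the whole right side is $O^*(R^{-2})$. For $1\le i\le L$ put
$$b^p_i:=\sum_{l\le i,\ j\le L,\ l+j>i}k_{lj}x^p(l)x^p(j)\in[0,\Lambda],$$
and let $b^p_0=b^p_{L+1}:=0$. Summing over the mergers that take a particle past size $i$, we find a deterministic $\delta\lesssim R^{-2}$ such that
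$$\big|F^q_i-F^p_i+(t_q-t_p)b^p_i\big|\le\delta.\tag{9}$$

*Step 2: the rounding errors average out.* We claim that, for all $i,j$ and all $q\le\tau$,
$$\Big|h\sum_{p<q}x^p(j)s^p_i\Big|\lesssim1/R.\tag{10}$$
Cut the steps into consecutive blocks. A block starting at $p$ has $\lfloor1/\omega\rfloor$ steps, where $\omega:=Rh(1+b^p_i)\lesssim1/R$. Because $1+b^p_i\ge1$, a block has at most $M$ steps. The last block may be incomplete, and contributes at most $Mh\le2/R$.

On a complete block, (9) shows that the arguments of $s$ are within $R\delta$ of an arithmetic progression with difference $-\omega$. This progression covers one period up to $\omega$, so the average of $s$ over it is $O(\omega)$. A fraction $O(R\delta+\omega)$ of its terms lie within $R\delta$ of an integer. At the other terms, the perturbation changes $s$ by at most $R\delta$. The block average of $s_i$ is thus $O(R\delta+\omega)\lesssim1/R$. Since $x(j)$ varies by $O^*(1/R)$ over a block, (10) follows.

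Now $a^p_i-a^p_{i-1}=x^p(i)+(s^p_i-s^p_{i-1})/R$. Expanding the volume of $C^p_{ij}$ and using (10), we obtain
$$\Big|\sum_{p<q}\Big(\frac{\lambda_3(C^p_{ij})}N-hk_{ij}x^p(i)x^p(j)\Big)\Big|\lesssim R^{-2}\qquad(q\le\tau).\tag{11}$$

*Step 3: the counting errors are almost centered.* Fix $i,j$ and a good window starting at step $p$, and condition on the earlier shifts. In this window each $a_l$ is monotone, takes values in $R^{-1}\mathbb Z$ and varies by $O^*(1/R)$. So the box $C^q_{ij}$ changes $O^*(1)$ times. By the Halton bound, all partial sums over the window of
$$D_q:=\chi^q_{ij}-\lambda_3(C^q_{ij})$$
are $O^*(1)$, for every value of the shift.

Call a step $q$ of the window *doubtful* if, for some $l$, the number $F^p_l-(t_q-t_p)b^p_l-t_q$ lies within $\delta$ of $R^{-1}\mathbb Z$. Each of these numbers decreases by at least $h$ per step, and by $O^*(1/R)$ in all. Hence there are $O^*(\delta/h+1)=O^*(N/R^2)$ doubtful steps. They are known at the start of the window.

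Each $\xi^q$ is conditionally uniform on $I^3$. If $q$ is not doubtful, (9) shows that $C^q_{ij}$ is known at the start of the window, so $D_q$ has conditional mean zero. If $q$ is doubtful, the two boxes of Step 1 show that this mean is $O^*(1/R)$. The sum over the window thus has conditional mean $O^*(N/R^3)$.

Whether a window is good is known at its start. We may therefore apply the maximal Azuma–Hoeffding inequality to the centered sums over the good windows. Outside an event of probability at most $CL^2e^{-L^2/2}\le N^{-2}$, we get
$$\Big|\sum_{p<q}D_p\Big|\lesssim\sqrt R+N/R^2\lesssim N/R^2$$
for all $q\le\tau$ and all $i,j$. Together with (11), this proves (8).

*Step 4: stability.* Assume (8). Apply Lemma 3 with $\hat K=\tilde K1_{\{i,j\le L\}}$ and with the merged state $L+1$. The sums (8) with $j\le L$ make up $Z$, and $|Z^p|_1\lesssim R^{-2}$.

The term $\rho^p$ has two parts. The mergers with a partner larger than $L$ contribute at most $2N^{-1}\sum_i\chi^p_{i,L+1}$. The truncation and the time discretization of the exact solution contribute $O(h/N)$. Put $e_q:=\max_{p\le q}|x^p-y^p|$. Using (8) with $j=L+1$, we find
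$$e_q\le O^*(R^{-2})+Ch\sum_{p<q}|x^p|_1\,x^p(L+1)\qquad(q\le\tau),$$
where $C$ does not depend on $L$. We have
$$|x^p|_1\le C+(L+1)e_p,\qquad x^p(L+1)\le e_p+C/N,\qquad(L+1)x^p(L+1)\le1.$$
The summand is therefore at most $C(e_p+1/N)$, and Gronwall's inequality gives $e_\tau\lesssim R^{-2}$.

In particular $x^\tau(L+1)\le1/R$. A window starting at $\tau$ would be good, so $\tau=P$. Finally $|f^p-f(t_p)|\le e_P+2y^p(L+1)$, and on the exceptional event the error is at most 2. Thus $\mathcal E\lesssim R^{-4}$, and it remains to take $\gamma$ small. ∎

If $N=n^3$, each $v^p$ can be completed to a set with the Sudoku property. The added points have third coordinate at least $1/N$, so they cannot change a particle of size at most $L$, and the error bound still holds. The limit in Corollary 1 is therefore due to the way Sudoku samples are drawn, and not to their stratification properties.

## 5 A LOWER BOUND FOR ALL DESIGNS

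We now allow any time step and any points. They may be biased, may depend on each other across steps, and may be adapted to the kernel. We require only that the same design serves for all initial distributions.

**Theorem 4** *Let $K=K_{\rm odd}$. There are absolute constants $c,N_0>0$ with the following property. For every $N\ge N_0$ and every design, there is an initial distribution supported on $\{1,3,4\}$ for which $\mathcal E\ge cN^{-8/5}$.*

*Proof.* For $a\in[2,11]$ and $b\in[1,4/3]$, take $f_0(1)=1/a$ and $f_0(3)=3(b-1)/a$, and put the remaining mass at size 4. Even sizes never react. The function $r:=f(1,\cdot)+f(3,\cdot)/3$ satisfies $r'=-r^2$, and $f'(1,\cdot)=-rf(1,\cdot)$. Hence
$$f(1,t)=\frac1{a+bt},\qquad f(2,t)=\Phi(t,a,b):=\int_0^t\frac{du}{(a+bu)^2}.$$

Fix a realization of the design. Let $\Delta(a,b):=\max_p|f^p-f(t_p)|$ for the run with parameters $(a,b)$, and let $\epsilon^2:=\iint\Delta^2\,da\,db$. It suffices to prove $\epsilon^2\ge cN^{-8/5}$ for every realization and then apply Fubini's theorem. We may assume that $\epsilon\le N^{-4/5}$ and that $N$ is large.

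*Step 1: reduction to a planar point set.* Consider the multiset
$$\mathcal P:=\big\{\big(t_p,\ 1/\max(v_1,v_2)\big):\ p<P,\ v\in V^p,\ v_3<h\big\},$$
with $1/0=\infty$. It does not depend on $(a,b)$. Size 2 arises only from two particles of size 1, and it is never lost. So, in every run,
$$Nf^q(2)=\#\big\{(t_p,y)\in\mathcal P:\ p<q,\ 1/y<f^p(1)\big\}.\tag{12}$$
We compare this with the count above a straight line,
$$\mathcal N(s,a,b):=\#\{(t,y)\in\mathcal P:\ t<s,\ y>a+bt\}.$$
Let $\Delta^*$ be the centered Hardy–Littlewood maximal function of $\Delta$ in the variable $a$, with $\Delta$ extended by zero. The maximal inequality gives $\iint(\Delta^*)^2\le C\epsilon^2$. We claim that
$$\big|\mathcal N(t_q,a,b)-N\Phi(t_q,a,b)\big|\le CN\Delta^*(a,b)\qquad(3\le a\le10,\ q\le P).\tag{13}$$

Take any $\mu>\Delta^*(a,b)$, and put $d:=4\cdot13^2\mu$. Suppose that $d\le1/2$. The average of $\Delta(\cdot,b)$ over $[a+d,a+2d]$ is less than $4\mu$, so this interval contains some $a'$ with $\Delta(a',b)\le4\mu$. In the run $(a',b)$,
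$$f^p(1)\le\frac1{a'+bt_p}+4\mu\le\frac1{a+bt_p}.$$
By (12), $\mathcal N(t_q,a,b)\ge Nf^q(2)\ge N\Phi(t_q,a,b)-CN\mu$. A point $a'\in[a-2d,a-d]$ gives the opposite bound in the same way.

If $d>1/2$, it is enough to show that $\mathcal N(1,a,b)\le N$. Some run with parameters in $[2,2.1]\times[1,1.1]$ has $\Delta\le10\epsilon$. In this run $f^p(1)\ge1/(3+t_p)\ge1/(a+bt_p)$, so (12) gives $\mathcal N(1,a,b)\le Nf^P(2)\le N$. This proves (13).

*Step 2: two consequences.* The count $\mathcal N(t_1,a,b)$ does not depend on $b$, whereas $|\Phi(h,a,b)-\Phi(h,a,b')|\ge ch^2|b-b'|$. Integrating (13) over $a,b,b'$ gives $h^2\le C\epsilon$. Thus
$$h\le CN^{-2/5}.\tag{14}$$

Fix a smooth function $w$ with $0\le w\le1$, with compact support in $(0,1)\times(5,10)$, and equal to 1 on $[1/4,3/4]\times[6,9]$. We can choose $b$, $a\in[6,6.5]$ and $a'\in[7.5,8]$ with $\Delta^*(a,b)+\Delta^*(a',b)\le C\epsilon$. Apply (13) to these two lines, at the first and last grid times in $[1/4,3/4]$. The parallelogram so defined contains at least $cN$ points of $\mathcal P$, and $w=1$ on it. Hence
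$$\sum_{(t,y)\in\mathcal P}w(t,y)^2\ge cN.\tag{15}$$

*Step 3: an upper bound for exponential sums.* Put
$$S(\omega,\eta):=\sum_{(t,y)\in\mathcal P}w(t,y)e^{-\mathrm i(\omega t+\eta y)}.$$
Fix $b$ and use the coordinates $(t,a)$ with $a=y-bt$. Let $\mu_b$ be the counting measure of $\mathcal P$ in these coordinates. On $a\ge3$, define
$$\nu_b:=Nh\sum_{p<P}\delta_{t_p}(dt)\,\rho_b(t_p,a)\,da,\qquad\rho_b(t,a):=\frac1h\int_t^{t+h}\frac{2\,du}{(a+bu)^3}.$$
For $t_{q-1}<s\le t_q$, the function $D_b(s,a):=(\mu_b-\nu_b)\big([0,s)\times(a,\infty]\big)$ is the difference bounded in (13).

Write $S=M_b+E_b$, where $M_b$ is the contribution of $\nu_b$ and $E_b$ that of $\mu_b-\nu_b$. Integration by parts gives
$$E_b(\omega,\eta)=-\iint D_b(t,a)\,\partial_t\partial_a\Big(w(t,a+bt)\,e^{-\mathrm i((\omega+b\eta)t+\eta a)}\Big)dt\,da.$$
The integrand is supported in $(0,1)\times(3,10)$. Expanding the derivative and applying Plancherel's theorem to the four terms, we get
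$$\iint\frac{|E_b(\omega,\eta)|^2\,d\omega\,d\eta}{(1+|\omega+b\eta|)^2(1+|\eta|)^2}\le CN^2\int\Delta^*(a,b)^2da.\tag{16}$$

The function $w(t,y)\rho_b(t,y-bt)$ has compact support, and its derivatives are bounded uniformly in $b$ and $h$. Poisson summation in $t$ therefore gives $|M_b|\le Nm$, where
$$m(\omega,\eta):=C(1+|\eta|)^{-2}\sum_{k\in\mathbb Z}\big(1+|\omega+2\pi k/h|\big)^{-2}.$$
The function $U:=(|S|-Nm)_+$ does not depend on $b$, and $U\le|E_b|$ for every $b$. Integrating (16) over $b$ yields
$$\iint U^2W\le CN^2\epsilon^2,\qquad W(\omega,\eta):=\frac1{(1+|\eta|)^2}\int_1^{4/3}\frac{db}{(1+|\omega+b\eta|)^2}.\tag{17}$$

*Step 4: a lower bound for exponential sums.* This is the Cassels–Montgomery argument. Let $Y:=N^{2/5}$ and $X:=AN^{3/5}$, where $A$ is a constant to be chosen. Put
$$\Omega_b:=\{(\omega,\eta):|\eta|\le X,\ |\omega+b\eta|\le Y\}.$$
The function $(1-|\eta|/X)_+(1-|\omega+b\eta|/Y)_+$ is at most $1_{\Omega_b}$, has integral $XY$, and has a nonnegative Fourier transform. Integrate $|S|^2$ against it and keep only the diagonal terms. By (15),
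$$\iint_{\Omega_b}|S|^2\ge XY\sum_{\mathcal P}w^2\ge cAN^2.$$
The function $m$ has period $2\pi/h$ in $\omega$, so (14) gives $\iint_{\Omega_b}m^2\le C(1+Yh)\le C$, independently of $A$. Since $|S|^2\le2U^2+2N^2m^2$, a large absolute constant $A$ ensures that
$$\iint_{\Omega_b}U^2\ge N^2\qquad\text{for every }b.\tag{18}$$

Let $\theta(\omega,\eta)$ be the measure of the set of $b\in[1.1,1.2]$ with $(\omega,\eta)\in\Omega_b$. We check that $\theta\le CN^{8/5}W$. Suppose that $\theta(\omega,\eta)>0$.

- If $|\eta|\le20Y$, then $|\omega+b\eta|\le CY$ for all $b\in[1,4/3]$. So $W\ge cY^{-4}=cN^{-8/5}$, while $\theta\le1$.
- If $20Y<|\eta|\le X$, then $-\omega/\eta\in[1.05,1.25]$. The values of $b$ within $1/|\eta|$ of this number show that $W\ge c|\eta|^{-3}$. Also $\theta\le2Y/|\eta|\le2YX^2|\eta|^{-3}$, and $YX^2=A^2N^{8/5}$.

Integrating (18) over $b\in[1.1,1.2]$ and using (17), we conclude that
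$$\frac{N^2}{10}\le\iint U^2\theta\le CN^{8/5}\iint U^2W\le CN^{8/5}N^2\epsilon^2.\qquad∎$$

The constant in Theorem 3 depends on the problem only through $\kappa$ and moments of $f_0$. Consider any class of problems that satisfy (H) uniformly and include those of Theorem 4. Over such a class, the two theorems give
$$\inf_{\text{designs}}\ \sup_{(K,f_0)}\ \mathcal E=N^{-8/5+o(1)}.$$

## 6 CONCLUSION

Under assumption (H), we have found the asymptotic variance of the simulation of coalescence with Sudoku samples. The result covers both the constant and the additive kernel. When the time step is small enough for the bias to be negligible, this sampling changes the constant in the $1/N$ law and not its order. Better points drawn afresh at each step raise the worst-case exponent of the mean square error to $4/3$. Points on a moving grid raise it to $8/5$, and no choice of points and time step gives a larger one.

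The lower bounds concern the sorted algorithm with its Euler update. They do not apply to extrapolation or to higher-order time stepping, and the last two are proved for a single kernel. Theorem 3 is asymptotic, and we have not tested the moving grid at practical values of $N$. Continuous masses and gelling kernels remain open.

## REFERENCES

Babovsky, H. 1999. "On a Monte Carlo scheme for Smoluchowski's coagulation equation". *Monte Carlo Methods and Applications* 5:1–18.

Ball, J. M., and J. Carr. 1990. "The discrete coagulation-fragmentation equations: existence, uniqueness, and density conservation". *Journal of Statistical Physics* 61:203–234.

Beretti, T. 2024. "The Fourier transform of planar convex bodies and discrepancy over intervals of rotations". arXiv:2408.15412.

Bilyk, D., and M. Mastrianni. 2022. "Lower bounds for the directional discrepancy with respect to an interval of rotations". arXiv:2209.12098.

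Brandolini, L., and G. Travaglini. 2022. "Irregularities of distribution and geometry of planar convex sets". *Advances in Mathematics* 396:108162.

Cepeda, E., and N. Fournier. 2011. "Smoluchowski's equation: rate of convergence of the Marcus–Lushnikov process". *Stochastic Processes and their Applications* 121:1411–1444.

Cranley, R., and T. N. L. Patterson. 1976. "Randomization of number theoretic methods for multiple integration". *SIAM Journal on Numerical Analysis* 13:904–914.

Deaconu, M., N. Fournier, and E. Tanré. 2003. "Rate of convergence of a stochastic particle system for the Smoluchowski coagulation equation". *Methodology and Computing in Applied Probability* 5:131–158.

Du, J., J. Dick, Z. Pan, and H. Zhu. 2026. "Fixed-horizon error rates for Array-RQMC Metropolis–Hastings". arXiv:2610.36431.

Eibeck, A., and W. Wagner. 2001. "Stochastic particle approximations for Smoluchowski's coagulation equation". *Annals of Applied Probability* 11:1137–1165.

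El Haddad, R., J. El Maalouf, C. Lécot, and P. L'Ecuyer. 2020. "Sudoku Latin square sampling for Markov chain simulation". In *Monte Carlo and Quasi-Monte Carlo Methods 2018*. Springer.

El Haddad, R., R. Fakhereddine, C. Lécot, A. Soucemarianadin, and M. Tembely. 2012. "Simulation of coalescence with stratified sampling". In *Proceedings of the 2012 Winter Simulation Conference*.

Gerber, M., and N. Chopin. 2015. "Sequential quasi-Monte Carlo". *Journal of the Royal Statistical Society B* 77:509–579.

Hall, P., and C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Kolokoltsov, V. N. 2010. "The central limit theorem for the Smoluchovski coagulation model". *Probability Theory and Related Fields* 146:87–153.

Lécot, C., P. L'Ecuyer, R. El Haddad, and A. Tarhini. 2019. "Quasi-Monte Carlo simulation of coagulation–fragmentation". *Mathematics and Computers in Simulation* 161:113–124.

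Lécot, C., and W. Wagner. 2004. "A quasi-Monte Carlo scheme for Smoluchowski's coagulation equation". *Mathematics of Computation* 73:1953–1966.

L'Ecuyer, P., C. Lécot, and B. Tuffin. 2008. "A randomized quasi-Monte Carlo simulation method for Markov chains". *Operations Research* 56:958–975.

Montgomery, H. L. 1994. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Niederreiter, H. 1992. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

Norris, J. R. 1999. "Smoluchowski's coagulation equation: uniqueness, nonuniqueness and a hydrodynamic limit for the stochastic coalescent". *Annals of Applied Probability* 9:78–109.

von Smoluchowski, M. 1916. "Drei Vorträge über Diffusion, Brownsche Molekularbewegung und Koagulation von Kolloidteilchen". *Physikalische Zeitschrift* 17:557–571, 585–599.
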